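\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\bs}{\mathbf{b}^{\ast}}
\newcommand{\bst}{\mathbf{b}^{\ast\top}}
\newcommand{\Proj}{\boldsymbol{\Pi}}
\newcommand{\bchi}{\boldsymbol{\chi}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf Vision-based Tracking of Acceleration-Bounded Targets:\\
Worst-Case Limits of Bearing-Only and Bearing-Angle Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work asks how much more agile than a maneuvering target a camera-equipped vehicle must be in order to follow it. Both are double integrators with bounded acceleration and no jerk limit, starting at relative rest. Bearings are exact, controllers are deterministic, and guarantees are worst-case. With bearings alone, holding an arbitrarily narrow viewing cone and a bounded standoff requires an acceleration ratio of at least $1+\sqrt{\pi}$, whatever excitation is used, and any ratio above $1+\sqrt8$ suffices. For ratios up to $10/9$, the range cannot even be kept bounded. Measuring the angle subtended by a spherical target lowers the critical ratio to one. When the apparent radius fluctuates in a known interval, we bound the best range accuracy from both sides. As the relative acceleration margin vanishes, the largest tolerable relative fluctuation is asymptotically one quarter of that margin. Given arbitrarily coarse bounds on the initial range, an unknown radius reduces this tolerance by at most a constant factor.
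\end{abstract}

\section{INTRODUCTION}
Following a moving target with a single camera is a basic task in aerial cinematography, surveillance and pursuit. A camera gives the direction of the target accurately, but the range must be inferred, either from the motion of the vehicle or from the size of the target in the image.

The first approach relies on bearings alone. For targets with polynomial motion, observability requires higher-order lateral maneuvers of the observer \cite{nardone,fogel}. Controllers are therefore designed to produce persistently exciting (PE) trajectories, and they achieve bounded errors when the target moves slowly enough \cite{deghat}. In this line of work, excitation is the price paid for the missing range.

The second approach adds the angle subtended by the target. Ning et al.\ \cite{ning} showed that it removes the need for lateral motion in estimation. Jacinto and Cunha \cite{jacinto} used it to track, without PE and from a compact set of initial conditions, a sphere of unknown radius moving with constant acceleration. Both analyses take the apparent size to be constant. Rapid variations of that size are left open in \cite{ning}, and are handled in \cite{zhang} through three-dimensional detections.

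These results suggest that the angle is a convenience that enough excitation could replace. Pursuit games with bounded \emph{speeds} point the same way. Restricted or noisy sensing has been studied in \cite{karnad,vanderhook,klein}, but an equally fast pursuer that moves along an exact bearing never loses ground. We are not aware of corresponding limits for vehicles with bounded \emph{accelerations}.

The main contribution of this work is to show that, for such vehicles, excitation cannot replace the angle, and to quantify what each provides. Let $U>A$ bound the accelerations of the vehicle and of the target. We consider point masses without jerk limits that start at relative rest on the desired line of sight. Bearings are exact, and all deterministic causal controllers are allowed. The task is to hold an arbitrarily narrow viewing cone and some band of ranges against every target. We prove the following.
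\begin{itemize}
\item With bearings alone, the task has a critical ratio $U/A$ between $1+\sqrt\pi\approx2.77$ and $1+\sqrt8\approx3.83$ (Corollary~\ref{cor:critical}). If $U/A\le10/9$, no controller keeps the range bounded, even without a viewing constraint (Theorem~\ref{thm:escape}).
\item If the apparent radius varies arbitrarily in a known interval $[r,\kappa r]$, the best band lies between two expressions that differ in one constant (Theorems~\ref{thm:control} and~\ref{thm:limit}). As $A/U\to1$, the largest tolerable $\kappa-1$ is asymptotic to $(U-A)/(4U)$ (Theorem~\ref{thm:sharp}).
\item A tolerance of the same order is achieved for every $U>A$ without knowing $r$, given arbitrarily coarse bounds on the initial range (Theorem~\ref{thm:unknown}).
\end{itemize}
That rescaled trajectories produce equal bearings is classical \cite{nardone,fogel}. The new step is to find rescalings that respect the target's acceleration bound under any excitation and that end in a state from which the vehicle cannot recover.

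Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:problem} states the problem. Section~\ref{sec:design} constructs the controllers, and Section~\ref{sec:limits} proves the limits that apply to all controllers. Section~\ref{sec:example} evaluates the bounds, and Section~\ref{sec:conclusion} concludes.

\section{PRELIMINARIES}
\label{sec:prelim}
Vectors are bold, $\norm{\cdot}$ is the Euclidean norm, and $(s)_+:=\max\{s,0\}$. Relations involving accelerations hold almost everywhere. If $\norm{\vect w}\le M$ and $\norm{\ddot{\vect w}}\le L$ on an interval of length $s$ that has $t$ as an endpoint, Taylor's formula gives
\begin{equation}
\norm{\dot{\vect w}(t)}\le 2M/s+Ls/2 .
\label{eq:landau}
\end{equation}

\section{PROBLEM STATEMENT}
\label{sec:problem}
This section describes the relative motion, the image features and the admissible controllers, and then defines the quantity to be bounded.

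\subsection{System Modeling}
Let $\vect p,\vect v\in\mathbb R^3$ be the position and velocity of the target relative to the vehicle. As in \cite{jacinto}, the vehicle acceleration $\vect u$ is the input. With $\vect a$ the target acceleration,
\begin{equation}
\dot{\vect p}=\vect v,\quad \dot{\vect v}=\vect a-\vect u,\quad \norm{\vect a}\le A,\quad \norm{\vect u}\le U,
\label{eq:model}
\end{equation}
where $0<A<U$. If both are multirotors, gravity cancels and $U/A$ is the quotient of their thrust-to-weight ratios. The initial state is $\vect p(0)=d_0\bs$, $\vect v(0)=\vect 0$, where $\bs\in\mathbb S^2$ is the desired bearing and $d_0>0$. We extend it to $t<0$ with $\vect a=\vect u=\vect 0$. Define
\[
\alpha:=A/U,\qquad \mu:=1-\alpha,
\]
and choose units with $U=1$. Multiplying lengths by $\lambda$ and times by $\sqrt\lambda$ preserves \eqref{eq:model}, so one length can still be normalized.

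\subsection{Target Image Features}
\begin{assumption}
With $d:=\norm{\vect p}$, the vehicle measures
\begin{equation}
\vect b=\vect p/d,\qquad x=\ell(t)/d,\qquad \ell(t)\in[r,\kappa r],
\label{eq:output}
\end{equation}
where the apparent radius $\ell$ is an unknown measurable signal and $\kappa\ge1$. The value $\kappa=\infty$ means that only $\vect b$ is measured.
\end{assumption}

For $\kappa=1$, $x$ is the sine of the angle $\theta$ used in \cite{jacinto}. Larger values describe errors in the detected size and changes of apparent size with the aspect of the target. We set $\vect b=\vect 0$ and $x=\infty$ at $\vect p=\vect 0$. Motion is not stopped by contact, which only strengthens the negative results. In the positive results, contact is excluded when the lower range bound exceeds the size of the target.

The two sources of range information will enter through
\begin{equation}
\eta:=\min\Big\{\frac{\kappa-1}{\kappa+1},\,\alpha\Big\},\qquad K:=\frac{1+\eta}{1-\eta},
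\end{equation}
with $\eta=\alpha$ if $\kappa=\infty$. Thus $K=\min\{\kappa,(1+\alpha)/(1-\alpha)\}$.

\subsection{Bearing Dynamics}
Let $\Proj:=\vect I_3-\bs\bst$, and define the depth $z:=\bst\vect p$. For $z>0$, the image coordinate $\bchi:=\Proj\vect b/(\bst\vect b)$ is measured, and so is $\dot{\bchi}$, as a left derivative. Differentiating $\Proj\vect p=z\bchi$ twice yields
\begin{equation}
z\ddot{\bchi}+2\dot z\dot{\bchi}+\ddot z\bchi=\Proj(\vect a-\vect u).
\label{eq:chi}
\end{equation}

\subsection{Tracking Objective}
A \emph{target} is a measurable pair $(\vect a,\ell)$ satisfying the bounds above. A \emph{controller} assigns to every target a measurable input with $\norm{\vect u}\le1$, subject to the following causality rule. If a second target, driven by the input assigned to the first, gives the same outputs as the first on $[0,T]$, then both are assigned the same input on $[0,T]$. This covers every deterministic output feedback with a unique closed-loop solution. Except in Theorem~\ref{thm:unknown}, the controller may depend on all of $\alpha,\kappa,r,d_0$ and $\bs$.

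A controller \emph{holds the band} $[d_1,d_2]\subset(0,\infty)$ \emph{with aperture} $\varphi$ if, for every target and every $t\ge0$, we have $d_1\le d\le d_2$ and the angle between $\vect b$ and $\bs$ is at most $\varphi$. The pair $(\alpha,\kappa)$ is \emph{trackable} if for every $\varphi>0$ some band can be held.

\begin{problem}
Decide when $(\alpha,\kappa)$ is trackable, and bound the best range ratio
\[
\rho(\alpha,\kappa):=\lim_{\varphi\downarrow0}\ \sup\, d_1/d_2 .
\]
The supremum runs over the bands that can be held with aperture $\varphi$, and is zero if there are none.
\end{problem}

The answer will be expressed through the family
\begin{equation}
\rho_k:=\frac{1}{1+\eta}\Big(1-\eta-\frac{k\,\alpha\eta}{\mu}\Big).
\label{eq:rhok}
\end{equation}

\section{CONTROL DESIGN METHODOLOGY}
\label{sec:design}
The design gives priority to the bearing. The remaining acceleration is applied along $\bs$, with a sign chosen from uncertain range readings.

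\subsection{Bearing Regulation}
Let $\eps>0$, and call its integer multiples \emph{samples}. Consider the control law
\begin{equation}
\vect u=\vect f+\sigma c\,\bs,\quad \vect f:=\frac{\bchi+\dot{\bchi}}{\eps},\quad c:=\sqrt{1-\norm{\vect f}^2},
\label{eq:law}
\end{equation}
where $\sigma\in\{-1,1\}$ is chosen at each sample and held for one period. Optionally, \eqref{eq:law} is replaced during the last $\eps^3$ time units of each period by a \emph{probe} $\vect u=\vect n_1$, a fixed unit vector orthogonal to $\bs$.

\begin{lemma}
\label{lem:bearing}
Fix $0<z_1<z_2$. There is $C=C(\alpha,z_1,z_2)$ such that, for small $\eps$, with or without probes, the following holds as long as $z\in[z_1,z_2]$. The law \eqref{eq:law} is well defined, $\norm{\bchi}\le\eps$ and $|\dot z|\le C$. If $\sigma$ is constant on $(s,t)$, then
\begin{align}
\sigma\big(\dot z(t)-\dot z(s)\big)&\le C\eps-(\mu-C\eps)(t-s),\label{eq:brake}\\
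\sigma\big(z(t)-z(s)\big)&\le (\sigma\dot z(s))_+^2/(2\mu)+O(\eps).\label{eq:stop}
\end{align}
\end{lemma}

\begin{proof}
Since $|\ddot z|\le2$, applying \eqref{eq:landau} on $[t-1,t]$ bounds $\dot z$. While $\norm{\vect f}\le(1+\alpha)/2$, the equation $\dot{\bchi}=-\bchi+\eps\vect f$ gives $\norm{\bchi}\le\eps$ and $\norm{\dot{\bchi}}\le2\eps$. Then \eqref{eq:chi} becomes
\begin{equation}
\eps z\dot{\vect f}=\Proj(\vect a-\vect u)+O(\eps).
\label{eq:f}
\end{equation}
Outside probes $\Proj\vect u=\vect f$, so for a suitable $C$ the excess $(\norm{\vect f}-\alpha-C\eps)_+$ decays exponentially at rate at least $1/(\eps z_2)$. It therefore shrinks by a fixed factor between consecutive probes, and each probe raises it by $O(\eps^2)$. Hence $\norm{\vect f}\le\alpha+O(\eps)$, the level $(1+\alpha)/2$ is never reached, and $c$ is bounded away from zero.

Since $\norm{\vect u}=1$, we have $\vect u^\top(\vect a-\vect u)\le-\mu$. Outside probes, \eqref{eq:f} and $\vect f^\top\dot{\vect f}=-c\dot c$ turn this into
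\[
\sigma c\ddot z-\eps zc\dot c\le-\mu+O(\eps).
\]
Dividing by $c\le1$ gives $\frac{d}{dt}(\sigma\dot z-\eps zc)\le-\mu+O(\eps)$. During probes this derivative is $O(1)$, and probes occupy at most $\eps^2(t-s)+2\eps^3$ of $[s,t]$. One integration gives \eqref{eq:brake}, and a second gives \eqref{eq:stop}.
\end{proof}

\subsection{Range Regulation}
Normalize $d_0=1$. At each sample we need a reading $y$ with
\begin{equation}
y-O(\eps)\le z\le Ky+O(\eps).
\label{eq:reading}
\end{equation}
For $t\le0$ take $y:=1$. For $t>0$ and $K=\kappa$, take $y:=r\,\bst\vect b/x=rz/\ell$ and use no probes. If $K<\kappa$, use probes and take
\[
y(t):=\frac{\mu\,\eps^3}{\vect n_1^\top\big(\dot{\bchi}(t-\eps^3)-\dot{\bchi}(t)\big)} .
\]
By \eqref{eq:chi}, during a probe $-z\,\vect n_1^\top\ddot{\bchi}$ is within $O(\eps)$ of $[1-\alpha,1+\alpha]$, which gives \eqref{eq:reading}. Excitation thus supplies a range sensor with uncertainty factor $(1+\alpha)/(1-\alpha)$.

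Suppose that $K>1$. Fix margins $D>1$ and $\xi>0$, and set
\[
N:=(1-1/K)D,\quad \tau:=\sqrt{2N/\alpha},\quad \delta:=\sqrt{2\alpha N}.
\]
Choose $\eps$ so that $\tau/\eps$ is an integer. We estimate $\dot z$ by the optimally tuned finite difference of \cite[Thm.~4.1]{seeber}, corrected for the known input:
\[
\hat v(t):=\frac{y(t)-y(t-\tau)}{\tau}-\frac1\tau\int_0^\tau s\,\bst\vect u(t-\tau+s)\,ds .
\]
While $z\le D$, the error $z-y$ is within $O(\eps)$ of $[0,N]$. The identity $\tau\dot z(t)=z(t)-z(t-\tau)+\int_0^\tau s\,\ddot z(t-\tau+s)\,ds$ then gives
\begin{equation}
|\hat v-\dot z|\le N/\tau+\alpha\tau/2+O(\eps)=\delta+O(\eps).
\label{eq:verr}
\end{equation}
The sign is selected according to
\begin{equation}
\sigma=1\iff \hat v+\delta+\xi\ge\sqrt{2\mu(1-Ky)_+}.
\label{eq:switch}
\end{equation}

\begin{theorem}
\label{thm:control}
If $\rho_8>0$, then $(\alpha,\kappa)$ is trackable and $\rho\ge\rho_8$. The upper end of the band can be taken arbitrarily close to $d_0$.
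\end{theorem}

\begin{proof}
A controller for a larger $\kappa$ also serves a smaller one, so by continuity of $\rho_8$ we may assume $K>1$. Put
\[
B:=\frac{2\delta+2\xi}{\sqrt{2\mu}},\qquad z_1:=\frac1K-B^2-\xi,\qquad z_2:=D .
\]
As $D\downarrow1$ and $\xi\downarrow0$, $z_1$ tends to $1/K-4\alpha(1-1/K)/\mu=\rho_8$. Fix margins with $z_1>0$. Since $\norm{\bchi}\le\eps$ and $d=z(1+\norm{\bchi}^2)^{1/2}$, it suffices to show that $z$ never reaches $z_1$ or $z_2$ when $\eps$ is small.

Suppose that it first does so at time $t_1$. Up to $t_1$, relations \eqref{eq:reading}--\eqref{eq:switch} give, on closed periods with $\sigma=-1$ and $\sigma=1$ respectively,
\begin{align}
\dot z&\le\sqrt{2\mu(1-z)_+}-\xi/2,\label{eq:minus}\\
\dot z&\ge\sqrt{2\mu}\,\big(\sqrt{(1-Kz)_+}-B\big)+\xi/2.\label{eq:plus}
\end{align}

If $z(t_1)=z_2$, then $\dot z(t_1)\ge0$. Let $t_0\le t_1$ be the last time in a closed period with $\sigma=-1$. Such a time exists, since otherwise \eqref{eq:stop} with $s=0$ would give $z(t_1)\le1+O(\eps)$. By \eqref{eq:brake}, $\dot z(t_0)\ge-C\eps$. Hence \eqref{eq:minus} forces $z(t_0)<1$ and $(\dot z(t_0))_+^2\le2\mu(1-z(t_0))$. Now \eqref{eq:stop} gives $z(t_1)\le1+O(\eps)<z_2$, a contradiction.

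If $z(t_1)=z_1$, then $\dot z(t_1)\le0$. Let $t_0\le t_1$ be the last time in a closed period with $\sigma=1$, which exists for the same reason. By \eqref{eq:brake}, $\dot z(t_0)\le C\eps$, so \eqref{eq:plus} forces $\zeta:=\sqrt{(1-Kz(t_0))_+}\le B$. By \eqref{eq:stop} and \eqref{eq:plus},
\[
z(t_1)\ge\frac{1-\zeta^2}{K}-(B-\zeta)^2-O(\eps)\ge\frac1K-B^2-O(\eps).
\]
This exceeds $z_1$, again a contradiction.
\end{proof}

\subsection{Unknown Radius}
Suppose now that $r$ is unknown, as in \cite{jacinto}, and that $d_0$ is only known to lie in a compact interval $J\subset(0,\infty)$. The time scale of the image is then unknown, so the differencing window must be learned. We halve it whenever the data contradict it, in the spirit of switching adaptive control \cite{fu} and of the variable-step differences of \cite{levant}.

Let $1<\kappa<\infty$. In this subsection, define
\[
q:=\frac z{d_0}-1,\quad y:=\frac{x(0)\,\bst\vect b}{x}-1,\quad N:=2(\kappa-1),
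\]
with $y=0$ for $t<0$. While $|q|\le3/4$, we have $|y-q|\le N$ and $|\ddot q|\le L:=2/d_0$, where $L$ is unknown. Write $\Delta_\tau y(t):=y(t)-y(t-\tau)$.

Apply \eqref{eq:law} without probes. Keep $\sigma=1$ until the first sample $\tau_0$ with $y\le-2N$. At each sample $t\ge\tau_0$, let $\tau(t)$ be the largest $\tau\in\{\tau_0,\tau_0/2,\tau_0/4,\dots\}$ that passes the following test: on every interval of length $2\tau$ in $(-\infty,t]$, $y$ is within $2N$ of some affine function. With $\operatorname{sgn}0:=1$, set
\begin{equation}
\sigma=1\iff\Delta_{\tau(t)}y(t)+15N\operatorname{sgn}y(t)\ge0 .
\label{eq:switch2}
\end{equation}

\begin{theorem}
\label{thm:unknown}
There is an absolute constant $C_0$ with the following property. Let $\kappa>1$ and $\beta:=C_0(\kappa-1)/\mu\le1/2$. For every $J$ and $\varphi>0$, if $\eps$ is small enough, this controller holds the band $[(1-\beta)d_0,(1+\beta)d_0]$ with aperture $\varphi$, simultaneously for all $r>0$ and $d_0\in J$.
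\end{theorem}

\begin{proof}
We argue while $|q|\le3/4$, so that Lemma~\ref{lem:bearing} applies uniformly in $d_0\in J$.

\emph{Windows.} By \eqref{eq:brake}, $\tau_0$ is finite, $|q|\le4N$ up to $\tau_0$, and $L\tau_0^2\le17N/\mu$. Since $q(\tau_0)\le-N$, also $L\tau_0^2\ge2N$. Taylor's formula at the midpoint shows that the test is passed whenever $L\tau^2\le2N$. Hence $\tau(t)$ is nonincreasing and
\begin{equation}
N/2\le L\tau(t)^2\le17N/\mu .
\label{eq:windows}
\end{equation}
On every interval covered by a passed test, $q$ is within $3N$ of the affine function.

\emph{One excursion.} Let $t>\tau_0$ be a sample at which $q$ exceeds all its earlier sample values, and put $\tau:=\tau(t)$. Then $\Delta_\tau q(t)>-N$ for small $\eps$. Let $t_0$ be the last sample in $[\tau_0,t]$ with $\sigma=-1$, or $t_0:=\tau_0$ if there is none.

We claim that $\Delta_\tau q(t_0)\le25N$. This is clear if $t_0=\tau_0$. Otherwise \eqref{eq:switch2} gives $\Delta_{\tau'}y(t_0)<15N$ for $\tau':=\tau(t_0)\ge\tau$. The slope of the fit on $[t_0-2\tau',t_0]$ is then at most $19N/\tau'$, so $\Delta_\tau q(t_0)\le19N+6N$.

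For $t_0\le s\le\min\{t,t_0+\tau\}$, the fit on $[s-2\tau,s]$ gives
\[
\Delta_\tau q(s)\le\Delta_\tau q(t_0)+12N,\qquad q(s)-q(t_0)\le37N .
\]
Moreover, $\sigma=1$ on $(t_0+\eps,t)$. For $t_0+\tau\le s\le t$ and small $\eps$, \eqref{eq:brake} and \eqref{eq:windows} therefore give $\frac{d}{ds}\Delta_\tau q=\dot q(s)-\dot q(s-\tau)\le-\mu L\tau/3$. Consequently, on $[t_0,t]$,
\begin{equation}
\Delta_\tau q(s)\le\Delta_\tau q(t_0)+12N-\tfrac13\mu L\tau\,(s-t_0-\tau)_+ .
\label{eq:decay}
\end{equation}
Taking $s=t$ yields $(t-t_0)/\tau\le1+114N/(\mu L\tau^2)$. Summing increments of length $\tau$ backwards from $t$, each at most $37N$, we obtain
\begin{equation}
q(t)-q(t_0)\le37N\Big(2+\frac{114N}{\mu L\tau^2}\Big).
\label{eq:rise}
\end{equation}

\emph{Summation.} Suppose that $t_0>\tau_0$, $y(t_0)\ge0$ and $\tau(t_0)=\tau$. Then \eqref{eq:switch2} gives $\Delta_\tau q(t_0)\le-13N$, and \eqref{eq:decay} gives $\Delta_\tau q(t)\le-N$, which is false. So either $q(t_0)\le4N$, or a longer window was in use at $t_0$. During the whole time that one window $\tau$ is in use, the running maximum of $\max\{q,4N\}$ over samples thus rises by at most the right side of \eqref{eq:rise}.

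By \eqref{eq:windows}, there are at most $1+\log_4(34/\mu)$ windows, and $N/(L\tau^2)$ sums over them to at most $8/3$. Hence $q\le C_1N/\mu$ at all samples, with $C_1$ absolute. Reversing signs gives the same bound for $-q$. With $C_0:=4C_1$, we get $|q|\le\beta/2+O(\eps)$ at all times. The level $3/4$ is never reached, and $\norm{\bchi}\le\eps$ completes the proof.
\end{proof}

\begin{remark}
An exact sphere satisfies \eqref{eq:output} for every $\kappa>1$. Theorem~\ref{thm:unknown} therefore holds its bearing and angle to any prescribed accuracy whenever $U>A$, without knowledge of its radius.
\end{remark}

\section{Fundamental Tracking Constraints}
\label{sec:limits}
We now bound what any controller can achieve. Throughout this section a controller is fixed. A \emph{continuation} of a target after time $t$ is a target that agrees with it on $[0,t]$. By causality, both have the same trajectory up to $t$. Conditions on $\ell$ are void when $\kappa=\infty$.

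\subsection{Indistinguishable Targets}
\begin{lemma}
\label{lem:run}
From any closed-loop state $(\vect p,\vect v)$ and for any $\vect n\in\mathbb S^2$, the continuation $\vect a=\alpha\vect n$ makes the $\vect n$-component of the relative position, $s$ time units later, at least $\vect n^\top(\vect p+s\vect v)-\mu s^2/2$. In particular, this component reaches $\vect n^\top\vect p+(\vect n^\top\vect v)_+^2/(2\mu)$.
\end{lemma}

\begin{proof}
Integrate $\vect n^\top\dot{\vect v}\ge-\mu$ twice and maximize over $s\ge0$.
\end{proof}

\begin{lemma}
\label{lem:shadow}
Let the target $(\vect a,\ell)$ give the trajectory $\vect p$ and the input $\vect u$. Let $\nu<1$ have a Lipschitz derivative on $[0,T]$, with $\nu(0)=\dot\nu(0)=0$, and put
\begin{equation}
\vect a':=(1-\nu)\vect a+\nu\vect u-2\dot\nu\vect v-\ddot\nu\vect p .
\label{eq:shadow}
\end{equation}
If $\norm{\vect a'}\le\alpha$ and $\ell':=(1-\nu)\ell\in[r,\kappa r]$, then $(1-\nu)\vect p$ is the closed-loop trajectory of the target $(\vect a',\ell')$ on $[0,T]$.
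\end{lemma}

\begin{proof}
The curve $(1-\nu)\vect p$ has the prescribed initial state and second derivative $\vect a'-\vect u$. Its outputs \eqref{eq:output} equal those of the first target. By causality, it is assigned the input $\vect u$.
\end{proof}

We call the second target a \emph{shadow} of the first. When $\Proj\vect a=\vect 0$, it is convenient to write $\nu=h/z$, for a \emph{gap} $h(t)$ that starts at rest from zero. The shadow then has depth $z-h$, and
\begin{equation}
\begin{split}
\bst\vect a'&=\bst\vect a-\ddot h,\\
\Proj\vect a'&=\nu\Proj\vect u-2\dot\nu\Proj\vect v-\ddot\nu\Proj\vect p .
\end{split}
\label{eq:gap}
\end{equation}
Suppose that the aperture is $\varphi$. Suppose also that $z$, $1/z$ and $\dot z$ are bounded, independently of $\varphi$, during the maneuver and for one more time unit. Then $\Proj\vect p=O(\varphi)$, and \eqref{eq:landau} with $s=\sqrt\varphi$ gives $\Proj\vect v=O(\sqrt\varphi)$. For a fixed gap profile, it follows that
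\begin{equation}
\norm{\Proj\vect a'}\le|\nu|+O(\sqrt\varphi).
\label{eq:lateral}
\end{equation}
A relative range error $\nu$ can therefore be concealed from any excitation with a lateral acceleration of about $|\nu|$.

\subsection{Limits on Holding a View}
The next proof uses a shadow that first backs away and then rushes at the vehicle. Until it is too late to brake, its images are those of a sphere with constant acceleration.

\begin{theorem}
\label{thm:limit}
For all $\alpha\in(0,1)$ and $\kappa\in[1,\infty]$,
\[
(\rho_8)_+\le\rho(\alpha,\kappa)\le(\rho_\pi)_+ .
\]
If $\rho_\pi<0$, then $(\alpha,\kappa)$ is not trackable.
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:control}. The upper bound is trivial if $\eta=0$, so let $\eta>0$ and fix $\vartheta\in(0,1)$.

\emph{The maneuver.} Starting at rest from $H=0$, let
\[
\ddot H=\frac\alpha\eta\Big(\frac\pi4\mp\sqrt{1-H^2}\Big),
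\]
first with the upper sign. Then
\[
\frac{\dot H^2}{2}=\frac\alpha\eta\int_H^0\Big(\sqrt{1-s^2}-\frac\pi4\Big)ds .
\]
This is positive for $-1<H<0$ and has simple zeros at both ends, so $H$ comes to rest at $-1$ in finite time. From there use the lower sign. At a finite time $T$, $H$ reaches $1$ with
\[
\frac{\dot H^2}{2}=\frac\alpha\eta\int_{-1}^1\Big(\frac\pi4+\sqrt{1-s^2}\Big)ds=\frac{\pi\alpha}\eta .
\]

\emph{Its timing.} Let the controller hold $[d_1,d_2]$ with a small aperture $\varphi$. Consider the target
\[
\vect a\equiv\tfrac\pi4\vartheta\alpha\,\bs,\qquad \ell\equiv\tfrac12(1+\kappa)r .
\]
Its depth has a finite positive lower limit as $t\to\infty$, which we normalize to $1$. Choose $t_1>T+1$ with $z(t_1)\le1+\varphi$ and $z\ge1-\varphi$ on $[t_1-T-1,\infty)$. Since $|\ddot z|\le2$, expanding $z$ at $t_1\pm\sqrt\varphi$ gives $|\dot z(t_1)|\le3\sqrt\varphi$. Thus $z$, $1/z$ and $\dot z$ are bounded on $[t_1-T,t_1+1]$ in terms of $T$ alone. All constants below depend only on $\alpha,\eta,\vartheta$, and not on the controller or the band.

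\emph{The shadow.} Take $h(t):=\vartheta\eta H(t-t_1+T)$ on $[t_1-T,t_1]$, and $h=0$ before. By \eqref{eq:gap}, \eqref{eq:lateral} and $\eta\le\alpha$,
\begin{align*}
|\bst\vect a'|&=\vartheta\alpha\sqrt{1-H^2},\\
\norm{\Proj\vect a'}&\le\vartheta\alpha|H|+O(\sqrt\varphi)
\end{align*}
during the maneuver. For small $\varphi$, this gives $\norm{\vect a'}\le\alpha$. Also $|\nu|\le\vartheta\eta/(1-\varphi)\le\eta$, so $\ell'\in[r,\kappa r]$. Lemma~\ref{lem:shadow} applies, and the shadow must stay in the band and in the cone. At the instant when $H=-1$, this yields
\begin{equation}
d_2\ge1-\varphi+\vartheta\eta .
\label{eq:d2}
\end{equation}
At $t_1$ the shadow has depth at most $1+\varphi-\vartheta\eta$ and depth rate $-\vartheta\sqrt{2\pi\alpha\eta}+O(\sqrt\varphi)$. Lemma~\ref{lem:run} with $\vect n=-\bs$ yields
\begin{equation}
d_1\cos\varphi\le1-\vartheta\eta-\vartheta^2\pi\alpha\eta/\mu+O(\sqrt\varphi).
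\label{eq:d1}
\end{equation}
Divide \eqref{eq:d1} by \eqref{eq:d2}, let $\varphi\downarrow0$, and then let $\vartheta\uparrow1$. This proves the upper bound. If $\rho_\pi<0$, the right side of \eqref{eq:d1} is negative for some $\vartheta<1$ and all small $\varphi$, so no band can be held.
\end{proof}

\begin{corollary}
\label{cor:critical}
There is a constant $\Gamma\in[1+\sqrt\pi,\,1+\sqrt8]$ such that the bearing-only pair $(\alpha,\infty)$ is trackable if $U/A>\Gamma$ and is not trackable if $U/A<\Gamma$.
\end{corollary}

\begin{proof}
Trackability is preserved when $A$ decreases. For $\eta=\alpha$, $\rho_k$ has the sign of $(1-\alpha)^2-k\alpha^2$, which is the sign of $U/A-1-\sqrt k$. Apply Theorems~\ref{thm:control} and~\ref{thm:limit}.
\end{proof}

When the acceleration margin is small, the constant $8$ is the correct one. The gap used to show this is the extremal signal for causal differentiation in \cite[Prop.~3.1]{seeber}.

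\begin{theorem}
\label{thm:sharp}
As $\mu\to0$, $\rho=(\rho_8)_++O(\sqrt\mu)$ uniformly in $\kappa$. The supremum $\kappa^\ast$ of the trackable values of $\kappa$ satisfies
\[
\kappa^\ast-1=\Big(\frac14+O(\sqrt\mu)\Big)\frac{U-A}{U}.
\]
\end{theorem}

\begin{proof}
Let $\mu\le0.01$. If $\eta>\mu$, then $\rho_\pi<0$ and Theorem~\ref{thm:limit} applies. If $\eta=0$, then $\rho=\rho_8=1$. So assume $0<\eta\le\mu$, and let the controller hold $[d_1,d_2]$ with aperture $\varphi\le\mu$.

Normalize to $1$ the supremum of $z$ over all targets and times, so that $d_2\ge1$. Put $z_1:=d_1\cos\varphi$. By Lemma~\ref{lem:run}, every closed-loop state satisfies
\begin{equation}
-\sqrt{2\mu(z-z_1)}\le\dot z\le\sqrt{2\mu(1-z)} .
\label{eq:window}
\end{equation}
Choose a target and a time with $z\ge1-\varphi$, and continue with $\vect a=\vect 0$ and $\ell=(1+\kappa)r/2$. Put $\gamma:=\alpha-2\eta$ and $\eta':=(1-7\mu)\eta$. From that time, with $|\ddot h|=\gamma$, move the gap from rest at $0$ to rest at $-\eta'$, and then accelerate it until $h=\eta'$. This takes time $4\sqrt{\eta'/\gamma}$ and ends with $\dot h=2\sqrt{\gamma\eta'}$.

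Since $|\dot z|\le\sqrt{2\mu}$ and $\gamma\ge0.97$, we have $z\ge1-7\mu$ throughout, so $|h/z|\le\eta$. By \eqref{eq:gap} and \eqref{eq:lateral}, the shadows with gaps $h$ and $-h$ have accelerations at most $\gamma+\eta+O(\sqrt\varphi)$. Both are therefore admissible for small $\varphi$. Their final depth rates differ by $2\dot h$. Applying the upper bound in \eqref{eq:window} to the farther shadow and the lower bound to the nearer one gives
\[
4\sqrt{\gamma\eta'}\le\sqrt{2\mu}\,\big(\sqrt{7\mu}+\sqrt{1-z_1}\big).
\]
Squaring and using $\eta\le\mu$, we get
\begin{equation}
0<z_1\le1-8\eta/\mu+O(\sqrt\mu),
\label{eq:sharp}
\end{equation}
with an absolute constant. Since $d_1/d_2\le z_1/\cos\varphi$ and $\rho_8=1-8\eta/\mu+O(\mu)$, the first claim follows.

By \eqref{eq:sharp}, trackability requires $\eta\le(\frac18+O(\sqrt\mu))\mu$. By Theorem~\ref{thm:control}, $\eta<\mu/(1+7\alpha)$ suffices. In this range $\kappa-1=2\eta/(1-\eta)$, which gives the second claim.
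\end{proof}

\subsection{Losing the Target}
One might hope to avoid these limits by giving up the viewing direction, for instance by circling the target. When the margin is small, even the range cannot be kept bounded.

\begin{theorem}
\label{thm:escape}
Let $U/A\le10/9$ and $\kappa\ge1+3\mu$, which includes bearing-only sensing. For every controller there is a target for which $\sup_{t\ge0}\norm{\vect p(t)}=\infty$.
\end{theorem}

\begin{proof}
We claim the following. If a target has $d\ge d_0$ and $\dot d\ge0$ at time $t_\ast$, then the supremum $D$ of $d(t)$, over $t\ge t_\ast$ and all continuations, is infinite.

Suppose not, and normalize $D=1$. Given $\epsilon>0$, some continuation has $d\ge1-\epsilon$ at some time $t\ge t_\ast$. At the first such time $\dot d\ge0$. Measure time from that instant, let $\vect n$ be the bearing there, and continue with $\vect a=\alpha\vect n$ and $\ell=\kappa r$. Below, $o(1)$ refers to $\epsilon\to0$.

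Put $w:=\vect n^\top\vect p$. Since $\ddot w\ge-\mu$,
\[
w\ge1-\epsilon-\mu t^2/2,\qquad \dot w\ge-\mu t .
\]
Lemma~\ref{lem:run} and $D=1$ give $\norm{\vect p+s\vect v}\le1+\mu s^2/2$ for all $s\ge0$, as well as
\[
\dot w\le\sqrt{2\mu(1-w)}\le\mu t+o(1).
\]
Take $\nu:=t^2/2$ for $0\le t\le T:=\sqrt{9\mu/2}$, and $\nu=0$ before. Then $\mu\le0.1$ and $\nu\le0.225$. With $\vect m:=\vect p+2t\vect v$, formula \eqref{eq:shadow} reads
\[
\vect a'=\nu\vect u+(1-\nu)\alpha\vect n-\vect m .
\]
The bounds above give $\norm{\vect m}\le1+4\mu\nu$ and $\vect n^\top\vect m\ge1-\epsilon-5\mu\nu$. Therefore
\begin{align*}
&\norm{(1-\nu)\alpha\vect n-\vect m}^2\\
&\quad\le\big(1-(1-\nu)\alpha\big)^2+10\,\nu(1-\nu)\,\alpha\mu\\
&\qquad+8\mu\nu+16\mu^2\nu^2+2\epsilon\\
&\quad\le0.092+0.157+0.18+0.009+2\epsilon<0.44
\end{align*}
for small $\epsilon$. Thus $\norm{\vect a'}<0.225+\sqrt{0.44}<0.9\le\alpha$. Moreover,
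\begin{equation}
\nu/(1-\nu)\le2.91\mu,
\label{eq:ratio}
\end{equation}
so $(1-\nu)\kappa\ge1$, and Lemma~\ref{lem:shadow} applies.

At time $T$, the $\vect n$-component of the shadow is at most $1-\nu=1-9\mu/4$. Its rate is
\begin{align*}
(1-\nu)\dot w-Tw&\le(1-\nu)\mu T-T(1-\mu\nu)+o(1)\\
&=-\alpha T+o(1).
\end{align*}
By Lemma~\ref{lem:run} in the direction $-\vect n$, a continuation of the shadow reaches a range of at least
\[
\tfrac94(\alpha^2+\mu)-1-o(1)\ge\tfrac94\cdot0.91-1-o(1)>1 .
\]
This contradicts $D=1$ and proves the claim.

Starting from $t_\ast=0$, choose a continuation that doubles the range, and stop the first time it does so. There $\dot d\ge0$, so the step can be repeated. The stopping times tend to infinity because accelerations are bounded. By causality, the concatenated target has unbounded range.
\end{proof}

The angle of a distant target is eventually smaller than the measurement error. Theorem~\ref{thm:escape} therefore also limits bearing-angle control.

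\begin{corollary}
\label{cor:pixel}
Let $U/A\le10/9$. Consider a sphere of known radius $r$, with exact bearing and with $x=r/d$ measured up to an arbitrary additive error of size at most $\bar n>0$.
\begin{enumerate}
\item If $d_0<\mu r/(8\bar n)$, some band can be held with any aperture.
\item If $d_0\ge3\mu r/(2\bar n)$, then for every controller some target motion and error signal make the range unbounded.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first part, choose $d_2>d_0$ with $\eta:=\bar nd_2/r<\mu/8$. While $d\le d_2$, the output has the form \eqref{eq:output} with $\ell\in[(1-\eta)r,(1+\eta)r]$. For this interval $\rho_8>0$, and Theorem~\ref{thm:control} provides a controller under which $d$ never reaches $d_2$.

For the second part, repeat the proof of Theorem~\ref{thm:escape}, with the error $+\bar n$ in place of $\ell=\kappa r$. The shadow gives the same output if its error is $\bar n-\frac rd\frac\nu{1-\nu}$. During the maneuver $d\ge0.977D\ge0.977d_0$. By \eqref{eq:ratio}, the subtracted term is at most $3\mu r/d_0\le2\bar n$, so this error is admissible.
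\end{proof}

\begin{remark}
By \eqref{eq:shadow}, a shadow copies a fraction of the vehicle's acceleration. It need not sense the vehicle, since for a deterministic controller its motion can be computed in advance. It must, however, be able to change its acceleration as fast as the vehicle can. This section makes no claim about randomized controllers or about targets with a jerk limit.
\end{remark}

\section{Numerical Example}
\label{sec:example}
The following table evaluates the bounds of Theorem~\ref{thm:limit} on $\rho$, rounded outwards. A dash marks a pair that is not trackable.
\begin{center}
\begin{tabular}{c|ccc}
$U/A$ & bearing only & $\kappa=1.1$ & $\kappa=1$\\ \hline
$10$ & $[0.73,0.79]$ & $[0.86,0.90]$ & $1$\\
$5$ & $[0.33,0.54]$ & $[0.81,0.88]$ & $1$\\
$2$ & -- & $[0.54,0.77]$ & $1$\\
$1.1$ & -- & -- & $1$
\end{tabular}
\end{center}
A vehicle with twice the acceleration of its target cannot hold an arbitrarily narrow view from exact bearings alone. It can do so once it also measures an angle with $10\%$ uncertainty.

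For Corollary~\ref{cor:pixel}, take the radius $r=0.25$\,m used in \cite{jacinto}, with $\bar n=10^{-3}$ and $A=0.9U$. The view can be held from any initial range below $3.1$\,m. From $37.5$\,m onwards, no controller can guarantee a bounded range.

\section{CONCLUSION}
\label{sec:conclusion}
This work compared excitation and the subtended angle as sources of range information, for deterministic worst-case tracking between acceleration-bounded point masses. Holding a narrow view from bearings alone needs an acceleration ratio whose critical value lies between $1+\sqrt\pi$ and $1+\sqrt8$. With the exact angle of a sphere, any ratio above one suffices, even if the radius is unknown. For small margins, the tolerable fluctuation of the apparent radius within a known interval was determined with its exact constant. The exact critical ratio remains open. The controllers given here use exact bearing rates and direct acceleration commands, and their extension to attitude dynamics and noisy bearings is left for future work.

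\end{document}
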